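# Minimax Frobenius Rates, up to Logarithms, for Differentially Private Sparse Covariance Estimation on the Sphere under a Moment Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how far the Frobenius-norm guarantee of Li and Wang for centrally private sparse covariance estimation can be improved. In their model, the observations are unit vectors in $\mathbb R^p$, the standardized coordinates have bounded moments of order $r\ge4$, and the covariance satisfies $\max_i\sum_j|\sigma_{ij}|^q\le s$ with $0\le q<1$. Let $\epsilon\le1$, $0<\delta\le1/n$ and $p,s,n\epsilon\ge2$. We give a polynomial-time $(\epsilon,\delta)$-private estimator for known model parameters. We also prove a lower bound that matches it up to logarithmic factors, provided the constants defining the class are not too restrictive. For $p\ge(n\epsilon)^2$, the rate is free of polynomial dependence on $p$ and has four regimes, with transitions at $q=2/(2r-3)$, $q=2/3$ and $s=(n\epsilon)^{2/3-q}$.

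**Keywords:** differential privacy; sparse covariance matrix; moment assumption; Frobenius norm; minimax lower bound

**MSC:** 62H12; 62C20; 68P27

## 1. Introduction

Row sparsity makes it possible to estimate a covariance matrix from few observations, and thresholding is the standard way to exploit it [1,2]. For sensitive data, Wang and Xu [3] added Gaussian noise before thresholding. Li and Wang [4] extended this method to unit vectors with $4+\varepsilon$ moments and $l_q$-sparse covariance rows, and analyzed it in the Frobenius norm. Ignoring logarithms, their high-probability bound for the squared error is

$$
ps\left(\frac1n+\frac1{N^2}\right)^{1-q/2},\qquad N:=n\epsilon. \tag{1}
$$

They left two questions open: a lower bound, and a bound in expectation. We answer both, up to logarithms, for the Frobenius norm under central privacy.

The answer is quite different from (1). For example, under the conditions of Theorems 1 and 2 with $q=0$ and $p\ge\max\{s,N^{2/3}\}$, the minimax squared error is, up to logarithms,

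$$
\frac1n+\min\left\{\frac{s^{2-3/r}}{N^{2-2/r}},\ \frac{\sqrt s}{N},\ 1\right\}. \tag{2}
$$

The factor $p$ disappears, and the moment order $r=4+\varepsilon$ enters the exponents.

### 1.1. Related Work and Our Contributions

Without sparsity, the sample covariance of unit vectors can be released with squared Frobenius error of order $\min\{p^2/N^2,\sqrt p/N\}$, up to logarithms [5,6]. This gives no information once $p\ge N^2$. Kumar et al. [7] proved upper and lower bounds for private sparse covariance estimation, and Zhang [8] closed the gap between them in a range of parameters. Those two papers concern the spectral norm, exact sparsity and sub-Gaussian data. We know of no earlier sharp Frobenius rate for the class of [4].

Our contributions are the following. (i) We construct an estimator whose expected error reflects the unit norm, the moments and the sparsity together (Theorem 1). (ii) We prove a lower bound, matching up to logarithms, with distributions that satisfy every distributional condition of [4] for suitable class constants (Theorem 2). (iii) We evaluate the rate in high dimension (Corollary 1) and find the dimensions in which it equals the privacy term of (1) (Remark 2).

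Several ideas come from earlier work. Algorithm 1 combines private mistake-driven query release [9,10] with the matrix exponentiated gradient method for predicting entries [11,12]. Private selection within each row is also used in [7]. Lemma A1 uses propose-test-release [13]. The lower bound uses fingerprinting [14,15], with the hard components given small probability as in heavy-tailed mean estimation [16].

### 1.2. Notations

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral (or Euclidean) and entrywise maximum norms. The sample average is $\mathbb E_n$, and $|x|^0=I\{x\ne0\}$. Put $\Lambda=\log(np/\delta)$.

Constants $C$ may change from line to line and depend only on the moment parameters $r,K$ below. The relation $x\lesssim y$ means $x\le C\Lambda^{C_0}y$ with an absolute exponent $C_0$. "With high probability" (w.h.p.) means with probability at least $1-C(np)^{-2}$. Running times refer to real arithmetic with exact sampling and eigen-decomposition.

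### 1.3. Organization of this Paper

Section 2 describes the model and the privacy tools. Section 3 gives the estimator and the two bounds, and Section 4 evaluates the rate. Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Sparse Covariance Estimation

Fix $r\ge4$, $K\ge1$ and $0\le q<1$. Following [4], let $\mathcal P$ be the class of laws of $X\in\mathbb R^p$, with covariance $\Sigma=(\sigma_{ij})$, that satisfy two conditions.

**Condition (i).** $\mathbb EX=0$, $\|X\|_2=1$, and for all $i,j$,

$$
\mathbb E|X_i|^r\le K\sigma_{ii}^{r/2},\qquad \operatorname{Var}(X_iX_j)\ge\tau_0\sigma_{ii}\sigma_{jj}.
$$

**Condition (ii).** $\Sigma\succ0$, $\max_i\sigma_{ii}\le M$, and $\max_i\sum_j|\sigma_{ij}|^q\le s$.

We observe $n$ independent copies of $X$. Note that $\operatorname{tr}\Sigma=1$ and $\mathbb EX_i^2X_j^2\le K\sigma_{ii}\sigma_{jj}$. The polynomial bound on $p$ imposed in [4] is not needed. The theorems assume

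$$
p,s,N\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le1/n. \tag{3}
$$

### 2.2. Differential Privacy: Mechanisms and Composition

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if

$$
\mathbb P\{\mathcal M(D)\in O\}\le e^\epsilon\,\mathbb P\{\mathcal M(D')\in O\}+\delta \tag{4}
$$

for all events $O$ and all samples $D,D'$ of unit vectors that differ in one record.

We use the following facts from [17]. Laplace noise of scale $\Delta/\epsilon$ makes a scalar of sensitivity $\Delta$ $(\epsilon,0)$-DP. For $\epsilon\le1$, Gaussian noise of variance $2\Delta^2\log(1.25/\delta)/\epsilon^2$ makes a vector of Euclidean sensitivity $\Delta$ $(\epsilon,\delta)$-DP. Privacy parameters add under adaptive composition and are preserved by post-processing.

**Lemma 1** ([18]). *Fix two inputs to an algorithm that makes a fixed number of successive random choices. Suppose that, given any history, the log-likelihood ratio of the $l$th choice has modulus at most a nonrandom number $\epsilon_l$. Put $\xi=\frac12\sum_l\epsilon_l^2$. Then (4) holds for these two inputs with $\epsilon=\xi+2\sqrt{\xi\log(1/\delta)}$.*

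## 3. Two Bounds for the Cost of Privacy

Both bounds involve the quantity

$$
\Psi=\max\frac{bdR}{N^2}, \tag{5}
$$

where the maximum is over real numbers $b,R\ge1$ and $d,k\ge2$ such that

$$
R\le d\le k,\qquad bk\le p,\qquad b^{r/2}R\sqrt k\le N,\qquad d\left(\frac{R}{kN^2}\right)^{q/2}\le s. \tag{6}
$$

These variables describe a hard distribution. It has $b$ groups of $k$ coordinates, each group is cut into blocks of size $d$, and each block carries a signal of rank $R$. The last two constraints in (6) express the moment and sparsity conditions. The point $b=R=1$, $d=k=2$ is feasible, and (6) implies $bkR\le N^2$. Hence $2/N^2\le\Psi\le1$.

### 3.1. Differentially Private Algorithm

The main tool is an entrywise release whose error can be far below the noise level $1/N$ of the Gaussian mechanism. Let $f$ and $g$ map records to $\mathbb R^I$ and $\mathbb R^J$, where $|I|,|J|\le p$. Suppose that for every record $x$,

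$$
\|f(x)\|_2,\ \|g(x)\|_2\le1,\qquad \|f(x)\|_\infty,\ \|g(x)\|_\infty\le t\le1.
$$

Put $B=\mathbb E_nf(X)g(X)^T$. We regard $I$ and $J$ as disjoint, call two indices *opposite* if one lies in each set, and write $B_{ji}=B_{ij}$ for $i\in I$, $j\in J$.

---

**Algorithm 1** Row-Wise Release

**Input:** the sample, $f,g,t$, and public numbers $0<\alpha,\beta\le t^2$.

1. Put $\gamma=\sqrt{\alpha\beta}$ and $a=C\Lambda^{5/4}\sqrt{\gamma t/N}$. If $a>\gamma$, return $0$. Put $\eta=a/(4\gamma)$ and $T=\lceil16\gamma^2\log(2ep)/a^2\rceil$. Declare all indices active.
2. Run $\lfloor\log_2(2p)\rfloor+1$ phases. At the start of a phase, let $S$ be the active set and let $Z$ be $\log\gamma$ times the $S\times S$ identity. Throughout, $W=e^Z$. A phase makes $T$ passes, and each pass visits every currently active index $i$ as follows.
   - **(a)** While some $W_{jj}>2\gamma$, subtract $\eta e_je_j^T$ from $Z$.
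   - **(b)** For each active $j$ opposite to $i$ and each sign $\varsigma$, give the option $(j,\varsigma)$ the score $\varsigma(B_{ij}-W_{ij})$. Give the option "stop" the score $2a$. Choose an option with probability proportional to $\exp(10\Lambda\cdot\text{score}/a)$.
   - **(c)** On "stop", set $\widehat B_{ij}=W_{ij}$ for all active $j$ opposite to $i$, and deactivate $i$. Otherwise, add $\eta\varsigma(e_ie_j^T+e_je_i^T)/2$ to $Z$.
3. **Return** $\widehat B$, with any unassigned entries set to zero.

---

**Proposition 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP and runs in polynomial time. On every sample with $\max_i\mathbb E_nf_i^2\le\alpha$ and $\max_j\mathbb E_ng_j^2\le\beta$, w.h.p.*

$$
\|\widehat B-B\|_{\max}\le C\Lambda^{5/4}\bigl(t\sqrt{\alpha\beta}/N\bigr)^{1/2}.
$$

**Remark 1.** For records in $\{\pm p^{-1/2}\}^p$, this is the known accuracy for two-way marginals [9,19]. We need the stronger form above, which has no polynomial dependence on $p$ and improves when the second moments are smaller than $t^2$. It comes from limiting the number of visits to each row.

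The estimator applies Algorithm 1 to pieces of the records. Let $z$ range over the *levels* $1,1/2,\dots,2^{-\lceil\log_2N\rceil}$. Put $x_i^z=x_iI\{z/2<|x_i|\le z\}$, omitting the lower cutoff at the last level. Thus $x=\sum_zx^z$.

For $a>0$, put $t(a)=Na^{1+q/2}/\sqrt s$. Define $\chi(m)>0$ by

$$
N\chi(m)^2\,t(\chi(m))^{r-3}=m^{-r/2}. \tag{7}
$$

The left side is a positive power of $\chi(m)$ times a constant, so the solution is unique. For $m\le m'$, put

$$
a(m,m')=\min\left\{N^{-1},\ \bigl(Nm\sqrt{m'}\bigr)^{-1/2},\ \chi(m)\right\}. \tag{8}
$$

---

**Algorithm 2** Multilevel DP-Thresholding

**Input:** the sample and $\epsilon,\delta,q,s,r,K$.

1. Put $m_*=N^2/(C\Lambda^4)$, and return $0$ if $m_*<2$. Let $m_0$ be the largest power of two not exceeding $\min\{p,m_*\}$.
2. Use the first half of the sample. For $m=2,4,\dots,m_0$, release the average of $(\min\{mX_i^2,1\})_{i\le p}$ by the Gaussian mechanism. Put $i$ in the class $I_m$ for the least $m$ whose released value is at least $1/(12K)$. Add the leftover indices to $I_{m_0}$ if $p\le m_*$, and discard them otherwise.
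3. Use the second half. For each $m\le m'$, estimate the block $I_m\times I_{m'}$ according to which term attains the minimum in (8).
   - **First term:** apply the Gaussian mechanism to the sample covariance block.
   - **Second term:** estimate $\mathbb EX_{I_m}^z(X_{I_{m'}}^{z'})^T$ for every pair of levels, using Algorithm 1 as specified in Lemma A2, and add the results.
   - **Third term:** do this only for pairs with $\min\{z,z'\}>t(\chi(m))$. Add the sample averages for all other pairs, and release the total by Lemma A1.
4. Hard-threshold each block at $2\lambda_{m,m'}$, where $\lambda_{m,m'}=C\Lambda^{C_0}\bigl(a(m,m')+(nmm')^{-1/2}\bigr)$. Fill the transposed blocks by symmetry and the discarded rows and columns with zeros.
5. **Return** the Frobenius projection $\widehat\Sigma$ onto $\{A\succeq0:\operatorname{tr}A\le1\}$.

Within each half, the budget $(\epsilon,\delta)$ is divided equally among the private calls.

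---

**Theorem 1.** *Assume (3). With sufficiently large constants, Algorithm 2 is $(\epsilon,\delta)$-DP, runs in polynomial time, and satisfies*

$$
\sup_{P\in\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\lesssim\frac1n+\Psi.
$$

### 3.2. Minimax Lower Bound

**Theorem 2.** *There are absolute constants $c,\tau_*>0$ with the following property. Assume (3), $K\ge2\cdot32^{r/2}$, $\tau_0\le\tau_*$ and $M\ge1$. Then every $(\epsilon,\delta)$-DP estimator satisfies*

$$
\sup_{P\in\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\ge c\left(\frac1n+\frac{\Psi}{\log(np)}\right).
$$

*For $q=0$, the logarithm can be omitted.*

**Remark 2.** The constraints (6) give

$$
\frac{bdR}{N^2}\le sN^{q-2}\,bk\,(R/k)^{1-q/2}\le psN^{q-2}.
$$

The right side is the privacy term of (1). Equality forces $R=d=k=sN^q$ and $bk=p$. Thus that term equals $\Psi$ exactly when

$$
sN^q\le p\le(sN^q)^{1-3/r}N^{2/r}.
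$$

## 4. Explicit Rates

**Corollary 1.** *Assume (3) and $p\ge N^2$. If $s\ge N^{2-2q}$, then $\Psi=1$. Otherwise, with $u=sN^{q-2/3}$, the value of $\Psi$ is given in Table 1.*

**Table 1.** The cost of privacy in high dimension.

| Regime | Range | $\Psi$ |
|---|---|---|
| I | $u\le1$ and $q\le\frac2{2r-3}$ | $N^{-2/3}u^{2-3/r}$ |
| II | $u\le1$ and $\frac2{2r-3}\le q\le\frac23$ | $N^{-2/3}u^{4/(2+3q)}$ |
| III | $u\ge1$ and $q\le\frac23$ | $N^{-2/3}u^{2/(4-3q)}$ |
| IV | $q\ge\frac23$ | $sN^{2q-2}$ |

*For $q=0$, the weaker condition $p\ge\max\{s,N^{2/3}\}$ may be used in place of $p\ge N^2$ when $s\le N^2$. This gives (2).*

**Remark 3.** The moment order affects the rate only in Regime I. There, the hard distribution consists of many rare groups with large coordinates. In the other regimes a single group suffices, so additional moments do not help.

**Remark 4.** Under the conditions of Theorem 2, fix $s$ and $\epsilon$, and let $p\ge N^2$ and $1/\delta$ grow polynomially in $n$. Table 1 shows that the parametric rate $1/n$ is attainable, up to logarithms, if and only if $q\le2/5$.

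## 5. Discussion

Under the conditions of Theorem 2, the minimax squared Frobenius risk over the class of [4] is $1/n+\Psi$ up to logarithms, in every dimension and at every sparsity level.

The logarithmic gap remains open, and we have not tried to minimize it. The estimator needs $q,s,r,K$ as inputs. The results do not address the spectral-norm or locally private bounds of [4].

## Appendix A

**Proof of Proposition 1.** Under the second-moment hypothesis, $\|B\|_{\max}\le\gamma$. We may therefore assume $a\le\gamma$, so that $\eta\le1/4$. Since $\gamma\le t^2\le t$, we also have $T\le Cn$.

*Privacy.* Replace a record $x$ by $x'$. Given the previous choices, $W$ is fixed. During a visit to $i\in I$, every score changes by at most

$$
\Delta_i=t\bigl(|f_i(x)|+|f_i(x')|\bigr)/n.
$$

The same holds with $g$ for indices in $J$, and $\sum_{i\in I\cup J}\Delta_i^2\le8t^2/n^2$.

Reserve one choice for each index in each pass, and let it be trivial when the index is inactive. Its log-likelihood ratio has modulus at most $20\Lambda\Delta_i/a$. Each index has at most $C\Lambda T$ choices, so Lemma 1 applies with

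$$
\xi\le\frac{C\Lambda^3Tt^2}{n^2a^2}\le\frac{C\Lambda^4\gamma^2t^2}{n^2a^4}\le\frac{\epsilon^2}{16\Lambda},
$$

once the constant in $a$ is large. This proves privacy.

*Running time.* For symmetric $Q$ with $\|Q\|_2\le1$, the Golden–Thompson inequality gives

$$
\operatorname{tr}e^{Z+\eta Q}\le\operatorname{tr}(We^{\eta Q})\le\operatorname{tr}W+\eta\langle Q,W\rangle+\eta^2\langle Q^2,W\rangle. \tag{A1}
$$

An update in (a) lowers $\operatorname{tr}W$ by at least $\eta\gamma$, and an update in (c) raises it by at most $3\eta\gamma$. On every input, a phase therefore has at most $|S|/\eta+3T|S|$ updates of type (a).

*Accuracy.* There are at most $2p+1$ options per visit and $Cnp^2$ visits. By a union bound, w.h.p. every chosen score is within $a$ of the largest score. On this event, every recorded entry has error at most $3a$, and every update in (c) has score at least $a$. It remains to show that all indices are deactivated.

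Put $y=\bigl((\beta/\alpha)^{1/4}f,\ (\alpha/\beta)^{1/4}g\bigr)$. In a given phase, let $G$ be the restriction of $\mathbb E_nyy^T$ to $S$. Then $G\succeq0$, $G_{ii}\le\gamma$, and $G_{ij}=B_{ij}$ for opposite indices. Consider the potential

$$
\Phi(Z)=\operatorname{tr}e^Z-\langle G,Z\rangle.
$$

By (A1), an update in (a) changes $\Phi$ by at most $-\eta(W_{jj}-\gamma)+\eta^2W_{jj}\le0$. An update in (c) changes it by at most $-\eta a+\eta^2\gamma\le-a^2/(8\gamma)$.

Klein's inequality gives $\Phi(Z)\ge\operatorname{tr}(G-G\log G)$ for all symmetric $Z$. Since $\operatorname{tr}G\le\gamma|S|$, the total decrease in a phase is at most

$$
\gamma|S|+\operatorname{tr}\bigl(G\log(G/\gamma)\bigr)\le\gamma|S|\log(2ep).
$$

Hence there are at most $T|S|/2$ updates of type (c). An index that survives the phase causes $T$ of them, so at most half of the indices survive. None survives all the phases. $\square$

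The next lemma calibrates Gaussian noise to a sparse set of entries without knowing that set.

**Lemma A1.** *Let $L$ be a public $I\times J$ matrix. Let $H(x)$ satisfy $|H_{ij}(x)|\le t\max\{|x_i|,|x_j|\}$, and put $A=L+\mathbb E_nH(X)$. Let $d\ge1$ and $\lambda\ge C\Lambda t\sqrt d/N$. There is a polynomial-time $(\epsilon,\delta)$-DP algorithm with the following property. If each row and column of $A$ has at most $d$ entries of modulus above $\lambda$, then w.h.p. its entrywise error is at most $6\lambda$.*

**Proof.** Let $h(A)$ be the least $\lambda'\ge0$ such that each row and column has at most $d$ entries of modulus above $\lambda'$. This function is 1-Lipschitz for $\|\cdot\|_{\max}$, so its sensitivity is at most $2t/n\le\lambda/2$.

Add Laplace noise of scale $4t/N$ to $h(A)$, and return $0$ if the result exceeds $2\lambda$. Otherwise, add independent Gaussian noise of standard deviation $C't\sqrt{d\Lambda}/N$ to the entries of $A$, and hard-threshold at $5\lambda$. Take $C'$ large and then $C$ larger. Except with probability $\min\{\delta/8,(np)^{-2}\}$, the Laplace noise is smaller than $\lambda/2$ and every Gaussian noise is smaller than $\lambda$ in modulus. This proves the accuracy claim.

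For privacy, fix neighboring matrices $A,A'$. If $h(A)\ge3\lambda$, both runs return $0$ except with probability $\delta/8$, and (4) follows.

Otherwise, the set $\Gamma=\{(i,j):|A_{ij}|>3\lambda\}$ has at most $d$ elements in each row and column. Outside $\Gamma$, both matrices are bounded by $4\lambda$. Forcing the output to vanish there changes each law of the Gaussian stage by at most $\delta/8$ in total variation. On $\Gamma$, every record satisfies

$$
\sum_{(i,j)\in\Gamma}H_{ij}(x)^2\le t^2\sum_{(i,j)\in\Gamma}(x_i^2+x_j^2)\le2dt^2.
$$

The forced stage is therefore $(\epsilon/2,\delta/2)$-DP, and the actual stage satisfies (4) on this pair with parameters $(\epsilon/2,\delta)$. Composing with the $(\epsilon/2,0)$-DP test completes the proof. $\square$

**Lemma A2.** *Fix index sets $I,J$ and levels $z,z'$. Suppose that $\mathbb P\{X_i^z\ne0\}\le\mu$ for $i\in I$ and $\mathbb P\{X_j^{z'}\ne0\}\le\mu'$ for $j\in J$, where $\mu,\mu'$ are public. Then $\mathbb EX_I^z(X_J^{z'})^T$ has a polynomial-time $(\epsilon,\delta)$-DP estimator whose entrywise error is $\lesssim\rho$ w.h.p., where*

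$$
\rho^2=zz'\max\{z,z'\}\sqrt{\mu\mu'}/N.
$$

*Privacy holds whether or not the probability bounds are true.*

**Proof.** Put $\mu_0=\min\{\mu,\mu'\}$. Since $z,z'\le1$ and $N\le n$, we have $zz'\sqrt{\mu_0/n}\le\rho$.

If $\mu_0\le1/n$, return $0$. The error is at most $zz'\mu_0\le\rho$.

Otherwise, Bernstein's inequality shows that w.h.p., for all $i\in I$ and $j\in J$,

$$
\mathbb E_n(X_i^z)^2\le z^2\min\{1,C\Lambda\mu\},\qquad
\mathbb E_n(X_j^{z'})^2\le z'^2\min\{1,C\Lambda\mu'\},
$$

and $|(\mathbb E_n-\mathbb E)X_i^zX_j^{z'}|\le C\Lambda zz'\sqrt{\mu_0/n}$. Apply Proposition 1 with $t=\max\{z,z'\}$, taking the two displayed bounds as $\alpha$ and $\beta$. $\square$

The following lemma connects the entrywise accuracy (8) with the program (5).

**Lemma A3.** *If $2\le m\le m'\le\min\{p,N^2\}$ and $a=a(m,m')$, then*

$$
\min\{mm'a^2,\ msa^{2-q}\}\le\Psi.
$$

**Proof.** For real $v\in[m,m']$, put $a_v=a(v,v)$ and $d_v=sa_v^{-q}\ge2$. Also put

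$$
k_v=t(a_v)^{-2}=d_v/(Na_v)^2\ge d_v.
$$

We first note that

$$
k_v\ge v\quad\Longrightarrow\quad a_v^2=\min\{N^{-2},\ N^{-1}v^{-3/2}\}. \tag{A2}
$$

Indeed, if $a_v=\chi(v)$ and $k_v\ge v$, then (7) gives $Na_v^2=v^{-r/2}k_v^{(r-3)/2}\ge v^{-3/2}$.

Now choose

$$
k=\min\{v,k_v\},\qquad b=v/k,\qquad d=\min\{v,d_v\},\qquad R=k(Na_v)^2.
$$

Then $R\le d\le k$, $d\ge2$ and $bk\le p$. The last constraint in (6) reads $da_v^q\le s$, which holds. Moreover,

$$
b^{r/2}R\sqrt k=v^{r/2}k^{(3-r)/2}N^2a_v^2.
$$

If $k=k_v$, this is at most $N$ because $a_v\le\chi(v)$, and $R=d_v\ge1$. If $k=v$, it is at most $N$ by (A2), and $R=\min\{v,N/\sqrt v\}\ge1$. The point is therefore feasible, and

$$
v\min\{v,d_v\}\,a_v^2\le\Psi. \tag{A3}
$$

If $d_m\le m$, then $a\le a_m$ and (A3) give $msa^{2-q}\le\Psi$.

Otherwise, let $v$ be the largest point of $[m,m']$ with $d_v\ge v$. By (A2) and (A3), we have $a^2\le(v/m)a_v^2$ and $v^2a_v^2\le\Psi$. If $v=m'$, these give $mm'a^2\le\Psi$. If $v<m'$, continuity gives $d_v=v$, and then

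$$
msa^{2-q}\le vsa_v^{2-q}=v^2a_v^2\le\Psi.\qquad\square
$$

**Proof of Theorem 1.** Privacy follows from composition, since the two halves are disjoint. There are $O(\log^4(2n))$ private calls, each taking polynomial time. Splitting the sample and the budget multiplies the preceding error bounds by a factor $\lesssim1$. All the high-probability events below hold together with probability at least $1-C/n$. The final squared error never exceeds $4$, so their failure contributes at most $C/n$ to the risk.

If $m_*<2$, then $1\lesssim N^{-2}\le\Psi$ and the theorem is immediate. Assume $m_*\ge2$.

*Step 1: the classes.* The vector $(\min\{mx_i^2,1\})_i$ has norm at most $\sqrt m$. Hence, w.h.p., every released value is within

$$
C\Lambda^2\sqrt{m}/N+C\sqrt{\Lambda/n}\le1/(24K)
$$

of its population mean. The inequality holds when the constant in $m_*$ is large, because $m\le m_*$, $m_*\ge2$ and $n\ge N$.

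The population mean is at most $m\sigma_{ii}$. If $m\sigma_{ii}\ge1$, the Paley–Zygmund inequality shows that it is at least $\frac12\mathbb P\{X_i^2\ge\sigma_{ii}/2\}\ge1/(8K)$. Thus an index passes the test if $m\sigma_{ii}\ge1$, and passes only if $m\sigma_{ii}\ge1/(24K)$. Using $\operatorname{tr}\Sigma=1$, we obtain

$$
\sigma_{ii}\le2/m\quad(i\in I_m),\qquad |I_m|\le24Km. \tag{A4}
$$

Leftover indices have $\sigma_{ii}<1/m_0$. If they are added to $I_{m_0}$, then $p\le2m_0$, so (A4) still holds. We condition on these classes.

*Step 2: entrywise errors.* Fix $m\le m'$. We claim that the block estimate before Step 4 of Algorithm 2 has entrywise error

$$
\lesssim a(m,m')+(nmm')^{-1/2}. \tag{A5}
$$

If the first term attains the minimum in (8), this follows from the Gaussian mechanism and Bernstein's inequality, because $\mathbb EX_i^2X_j^2\le4K/(mm')$.

For the other two terms, (A4) and Markov's inequality allow us to use Lemma A2 with

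$$
\mu=8^{r/2}K\min\{1,(mz^2)^{-r/2}\},\qquad
\mu'=8^{r/2}K\min\{1,(m'z'^2)^{-r/2}\}.
$$

These bounds also hold at the last level, since $m,m'\le N^2$.

If $z\ge z'$, use $\mu\le C(mz^2)^{-2}$ and $\mu'\le C(m'z'^2)^{-1}$ to obtain $N\rho^2\le C/(m\sqrt{m'})$. If $z<z'$, exchanging the roles gives $N\rho^2\le C/(m'\sqrt m)$, which is no larger. Summing over the levels proves (A5) for the second term.

For the third term, write $\chi=\chi(m)\le1/N$, $t=t(\chi)$ and $d=s\chi^{-q}\ge2$. Then $t\sqrt d/N=\chi$. For $z,z'>t$, the condition $r\ge4$ and (7) give

$$
N\rho^2\le Cm^{-r/2}\max\{z,z'\}^{2-r/2}\min\{z,z'\}^{1-r/2}\le Cm^{-r/2}t^{3-r}=CN\chi^2.
$$

The sum $L$ of these private estimates therefore has error $\lesssim\chi$.

The remaining pairs contribute

$$
H(x)=\sum_{\min\{z,z'\}\le t}x_{I_m}^z(x_{I_{m'}}^{z'})^T.
$$

Each entry of $H(x)$ is either $0$ or $x_ix_j$, and has modulus at most $t\max\{|x_i|,|x_j|\}$. By Bernstein's inequality, the entrywise sampling error of $\mathbb E_nH$ is $\lesssim(nmm')^{-1/2}+t/n$, and $t/n\le\chi$.

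We can thus choose a public $\lambda\lesssim\chi+(nmm')^{-1/2}$ that is large enough for Lemma A1 and satisfies

$$
\lambda\ge2\chi,\qquad \|L+\mathbb E_nH-\Sigma_{I_m\times I_{m'}}\|_{\max}\le\lambda/2.
$$

An entry of $L+\mathbb E_nH$ can exceed $\lambda$ in modulus only if $|\sigma_{ij}|>\chi$. By Condition (ii), each row and column has at most $d$ such entries. Lemma A1 now proves (A5).

*Step 3: summation.* If $|y-\sigma|\le\lambda$, then $|yI\{|y|>2\lambda\}-\sigma|\le3\min\{|\sigma|,\lambda\}$. Write $a=a(m,m')$. By (A4), (A5) and Lemma A3, the squared error of a thresholded block is

$$
\lesssim\frac1n+\sum_{I_m\times I_{m'}}\min\{\sigma_{ij}^2,a^2\}
\lesssim\frac1n+\min\{mm'a^2,\ msa^{2-q}\}\le\frac1n+\Psi.
$$

There are $O(\Lambda^2)$ blocks.

Indices are discarded only when $p>m_*$, and then $N^2\lesssim m_0$. If $\sigma_{jj}\le\min\{\sigma_{ii},1/m_0\}$, then

$$
\sigma_{ij}^2\le|\sigma_{ij}|^q(\sigma_{ii}\sigma_{jj})^{1-q/2}\le|\sigma_{ij}|^q\,\sigma_{ii}\,m_0^{q-1}.
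$$

The discarded entries therefore contribute at most $\min\{1,2sm_0^{q-1}\}$. The point $b=R=1$, $k=m_0$, $d=\min\{m_0,sm_0^q\}$ satisfies (6), so this contribution is at most $2(N^2/m_0)\Psi\lesssim\Psi$. The final projection does not increase the error. $\square$

The lower bound needs a background law that enforces all parts of Condition (i).

**Lemma A4.** *For $2\le m\le p$, there is a centered law $P_0$ on the unit sphere, with diagonal covariance, that has the following property. Let $P_1$ be a centered law on unit vectors supported on the first $m$ coordinates. Suppose that $\omega\le1/2$ and $\omega\,\mathbb E_{P_1}|X_i|^r\le m^{-r/2}$ for all $i$. Then $(1-\omega)P_0+\omega P_1$ has positive definite covariance and satisfies Condition (i) with $K=2\cdot32^{r/2}$ and an absolute $\tau_0=\tau_*>0$.*

**Proof.** Let the $G_i$ be independent and uniform on $\{\pm1,\pm2\}$. Let $D$ be diagonal, with $D_i=1$ for $i\le m$ and $D_i=p^{-1/2}$ otherwise. Let $P_0$ be the law of $V=DG/\|DG\|_2$, and put $w_i=D_i^2/\sum_jD_j^2$.

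We have $w_i/4\le V_i^2\le4w_i$, and the signs are independent and uniform given the moduli. So the covariance is diagonal, and $\operatorname{Var}(V_iV_j)\ge w_iw_j/16$ for $i\ne j$. Given $U=\sum_{j\ne i}D_j^2G_j^2\ge1$, the two equally likely values of $V_i^2$ differ by

$$
\frac{3D_i^2U}{(U+D_i^2)(U+4D_i^2)}\ge\frac{3D_i^2}{10U}\ge\frac{3w_i}{40}.
$$

Hence $\operatorname{Var}(V_i^2)\ge(3w_i/80)^2$.

For the mixture, $\Sigma\succeq\operatorname{diag}(w_i/8)$. Since $w_i\ge1/(2m)$ for $i\le m$, we also have $\mathbb E|X_i|^r\le2(4w_i)^{r/2}$ for all $i$. This proves the moment bound and gives $\sigma_{ii}\le8w_i$. Finally, $\operatorname{Var}(X_iX_j)\ge\frac12\operatorname{Var}(V_iV_j)$, which gives the variance bound. $\square$

**Proof of Theorem 2.** All constants in this proof are absolute. After a projection, we may assume $\|\widehat\Sigma\|_F\le1$.

*Step 1: the sampling term.* In Lemma A4, take $m=2$ and $\omega=1/2$. Let $P_1$ be the law of $\pm(e_1+Ye_2)/\sqrt2$, where the outer sign is uniform and $Y$ is an independent sign with mean $\vartheta\in\{0,1/(4\sqrt n)\}$. Both mixtures lie in $\mathcal P$, and $\sigma_{12}=\vartheta/4$. The Kullback–Leibler divergence between the samples is at most $1/32$. Le Cam's two-point bound gives risk at least $c/n$.

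*Step 2: the hard family.* Let $(b_0,d_0,k_0,R_0)$ maximize (5). Put

$$
b=\lfloor b_0\rfloor,\qquad R=\lfloor R_0\rfloor,\qquad d=\lfloor d_0/2\rfloor+1,\qquad k=d\lfloor k_0/d\rfloor.
$$

Each integer lies between half of the corresponding real number and that number. Thus $d\ge2$, $R\le2d$, $m:=bk\le p$, and

$$
bdR\ge\frac{N^2\Psi}8,\qquad b^{r/2}R\sqrt k\le N,\qquad (d-1)\left(\frac R{2kN^2}\right)^{q/2}\le\frac s2. \tag{A6}
$$

Let $\Lambda_0=\log(np)$ if $q>0$, and $\Lambda_0=1$ if $q=0$. For a small constant $c_0\le1/2$, put $\pi=c_0\sqrt{k/\Lambda_0}/N$. Then $R\pi\le c_0b^{-r/2}$, and in particular $bR\pi\le c_0$.

Divide the first $m$ coordinates into $b$ groups of size $k$, and each group into blocks of size $d$. For each *label* $\ell=(g,h)$ with $g\le b$ and $h\le R$, draw $\theta^\ell$ independently and uniformly from $[-1,1]^k$.

Given $\theta$, generate each record as follows. Every label is chosen with probability $\pi$. For the label $(g,h)$, draw $Y\in\{\pm1\}^k$ with independent coordinates and mean $\theta^{(g,h)}$. Multiply each block by an independent uniform sign, divide by $\sqrt k$, and place the result in group $g$. With the remaining probability $1-bR\pi$, draw from $P_0$.

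Lemma A4 applies because $R\pi k^{-r/2}\le m^{-r/2}$. For a block $B$, let $\Theta_B$ be the $d\times R$ matrix of its parameters, and let $S_B$ be the off-diagonal part of $\Theta_B\Theta_B^T$. The off-diagonal part of $\Sigma$ is block diagonal, with blocks $(\pi/k)S_B$.

For $q>0$, Hoeffding's inequality shows that all off-diagonal entries of $\Sigma$ have modulus at most $\sqrt{R/(2k)}/N$, except with prior probability

$$
2p^2(np)^{-1/(4c_0^2)}. \tag{A7}
$$

Outside this event, (A6) and $\sigma_{ii}^q\le1\le s/2$ show that the law belongs to $\mathcal P$. For $q=0$, it always belongs to $\mathcal P$.

*Step 3: fingerprinting.* Expectations now include the prior. Let $\widehat S_B$ be $k/\pi$ times the off-diagonal part of block $B$ of $\widehat\Sigma$. Put $Q_B=\widehat S_B/\|\widehat S_B\|_F$, with $Q_B=0$ if $\widehat S_B=0$. Two uses of the triangle inequality give

$$
2\|\widehat S_B-S_B\|_F\ge\|S_B\|_F-\langle Q_B,S_B\rangle. \tag{A8}
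$$

Each off-diagonal entry of $S_B$ has second moment $R/9$ and fourth moment at most $3R^2$. By Hölder's inequality, its expected modulus is at least a constant times $\sqrt R$. There are $bk/d$ blocks, so Cauchy–Schwarz gives

$$
\sum_B\mathbb E\|S_B\|_F\ge c_1bk\sqrt R, \tag{A9}
$$

where $c_1>0$ does not depend on $c_0$.

Let $Q_g$ be the block-diagonal matrix formed by the $Q_B$ in group $g$. For $\ell=(g,h)$, put $v^\ell=Q_g\theta^\ell$. Then $\sum_B\langle Q_B,S_B\rangle=\sum_\ell\langle\theta^\ell,v^\ell\rangle$.

Fix $\ell$ and $i$. Condition on the labels $\ell_1,\dots,\ell_n$ of the records and on all parameters except $\vartheta=\theta_i^\ell$. Let $\phi(\vartheta)$ be the conditional mean of $v_i^\ell$. Since $Q_g$ has zero diagonal, $\phi$ depends on $\vartheta$ only through the law of the data. Differentiating the likelihood gives

$$
(1-\vartheta^2)\phi'(\vartheta)=\mathbb E_\vartheta\Bigl[v_i^\ell\sum_{l:\,\ell_l=\ell}(Y_{li}-\vartheta)\Bigr].
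$$

Under the uniform prior, integration by parts shows that the left side has mean $2\mathbb E[\vartheta\phi(\vartheta)]$. Summing over $\ell$ and $i$, we obtain

$$
2\sum_B\mathbb E\langle Q_B,S_B\rangle=\sum_{l=1}^n\mathbb E\zeta_l,\qquad
\zeta_l=\langle v^{\ell_l},Y_l-\theta^{\ell_l}\rangle, \tag{A10}
$$

where $\zeta_l=0$ for a background record. Each block contributes at most $2d$ in modulus to $\zeta_l$, so $|\zeta_l|\le2k$.

Let $Q'$ be computed after replacing record $l$ by an independent copy, given $\theta$. Define $\zeta_l'$ from $Q'$ and the original pair $(\ell_l,Y_l)$. Condition on $\theta$ and on all variables used to generate the two samples. Integrating (4) over the level sets of the positive and negative parts, and then averaging, gives

$$
\mathbb E\zeta_l\le\mathbb E\zeta_l'+2\epsilon\,\mathbb E|\zeta_l'|+4k\delta\cdot bR\pi. \tag{A11}
$$

Given $\theta$, the matrix $Q'$ is independent of $(\ell_l,Y_l)$. Thus $\mathbb E\zeta_l'=0$. Using $\|Q_B'\|_F\le1$, we also have

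$$
\mathbb E|\zeta_l'|\le\pi\sum_{g,h}\mathbb E\|Q_g'\theta^{(g,h)}\|_2
\le\pi\sum_g\Bigl(R\sum_{B\subset g}\mathbb E\|\Theta_B\|_2^2\Bigr)^{1/2}\le C\pi b\sqrt{Rk}.
$$

The last step uses $R\le2d$ and the bound $\mathbb E\|\Theta_B\|_2^2\le C(d+R)$ for independent centered entries bounded by one ([20], Theorem 4.4.5).

Since $N\pi\le c_0\sqrt k$, $n\delta\le1$ and $bR\pi\le c_0$, equations (A10) and (A11) yield

$$
\sum_B\mathbb E\langle Q_B,S_B\rangle\le Cc_0\,bk\sqrt R.
$$

*Step 4: conclusion.* For small $c_0$, the last bound is at most half of the right side of (A9). By (A8), Cauchy–Schwarz over the blocks, and (A6),

$$
\mathbb E\|\widehat\Sigma-\Sigma\|_F\ge\frac\pi k\sqrt{\frac d{bk}}\cdot\frac{c_1}4bk\sqrt R
\ge\frac{c_0c_1}{12}\sqrt{\frac{\Psi}{\Lambda_0}}.
$$

The loss is at most $2$, so the laws outside $\mathcal P$ contribute at most twice (A7). Since $\Psi\ge2/n^2$ and $np\ge4$, this is less than half of the last bound when $c_0$ is small enough. Some law in $\mathcal P$ therefore has expected error at least a constant times $\sqrt{\Psi/\Lambda_0}$. Jensen's inequality and Step 1 complete the proof. $\square$

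**Proof of Corollary 1.** The third constraint in (6) implies $bk\le N^2$, so the dimension constraint is redundant. If $s\ge N^{2-2q}$, the point $b=R=1$, $d=k=N^2$ gives $\Psi=1$. Assume now that $s\le N^{2-2q}$.

Let $q\ge2/3$. The last two constraints give

$$
\frac{bdR}{N^2}\le sN^{q-2}bR^{1-q/2}k^{q/2}\le sN^{2q-2}\,b^{1-qr/2}R^{1-3q/2}\le sN^{2q-2}.
$$

Equality holds at $b=R=1$, $k=N^2$, $d=sN^{2q}$.

Let $q\le2/3$, and write $(\bar R,\bar d,\bar k)=N^{-2/3}(R,d,k)$. The objective is $N^{-2/3}b\bar d\bar R$, and the last two constraints become

$$
x:=b^{r/2}\bar R\sqrt{\bar k}\le1,\qquad y:=\bar d\,(\bar R/\bar k)^{q/2}\le u.
$$

For every real $\kappa$, comparing exponents verifies the identity

$$
b^{r(2-\kappa)/3}\,\bar d\bar R
=x^{2(2-\kappa)/3}\,y^\kappa\left(\frac Rd\right)^{((4-3q)\kappa-2)/6}\left(\frac dk\right)^{(4-(2+3q)\kappa)/6}.
$$

Suppose that

$$
\frac2{4-3q}\le\kappa\le\min\left\{2-\frac3r,\ \frac4{2+3q}\right\}.
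$$

This interval contains $1$. On it, all exponents on the right of the identity are nonnegative, and the exponent of $b$ on the left is at least one. Hence $\Psi\le N^{-2/3}u^\kappa$. The right endpoint gives the upper bounds in Regimes I and II, and the left endpoint gives the one in Regime III.

These bounds are attained at the following points.

| Regime | $b$ | $\bar R$ | $\bar d$ | $\bar k$ |
|---|---|---|---|---|
| I | $u^{-3/r}$ | $u$ | $u$ | $u$ |
| II | $1$ | $u^{2/(2+3q)}$ | $u^{2/(2+3q)}$ | $u^{-4/(2+3q)}$ |
| III | $1$ | $u^{-2/(4-3q)}$ | $u^{4/(4-3q)}$ | $u^{4/(4-3q)}$ |

In each row, $x=1$, $y=u$, $R\le d\le k$ and $d\ge sN^q\ge2$. The condition $R\ge1$ is clear in the first two rows. In the third, it is equivalent to $s\le N^{2-2q}$.

For $q=0$, only Regimes I and III occur, and their maximizers satisfy $bk\le\max\{s,N^{2/3}\}$. $\square$

## References

1. Cai, T.; Liu, W. Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* **2011**, *106*, 672–684.
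2. Cai, T.; Zhou, H. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **2012**, *40*, 2389–2420.
3. Wang, D.; Xu, J. Differentially private high dimensional sparse covariance matrix estimation. *Theoret. Comput. Sci.* **2021**, *865*, 119–130.
4. Li, H.; Wang, J. Differentially private sparse covariance matrix estimation under lower-bounded moment assumption. *Mathematics* **2023**, *11*, 3670.
5. Nikolov, A.; Talwar, K.; Zhang, L. The geometry of differential privacy: The sparse and approximate cases. In Proceedings of STOC, 2013.
6. Dong, W.; Liang, Y.; Yi, K. Differentially private covariance revisited. In Proceedings of NeurIPS, 2022.
7. Kumar, S.; Pandey, S.; Sarkar, P.; Tian, K. On the curse of dimensionality in private sparse covariance estimation and PCA. *arXiv* **2026**, arXiv:2606.21951.
8. Zhang, Z. Improved private sparse covariance estimation with multiscale threshold tests. *arXiv* **2026**, arXiv:2609.22783.
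9. Hardt, M.; Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. In Proceedings of FOCS, 2010.
10. Gupta, A.; Roth, A.; Ullman, J. Iterative constructions and private data release. In Proceedings of TCC, 2012.
11. Tsuda, K.; Rätsch, G.; Warmuth, M. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* **2005**, *6*, 995–1018.
12. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In Proceedings of COLT, 2012.
13. Dwork, C.; Lei, J. Differential privacy and robust statistics. In Proceedings of STOC, 2009.
14. Bun, M.; Ullman, J.; Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In Proceedings of STOC, 2014.
15. Dwork, C.; Smith, A.; Steinke, T.; Ullman, J.; Vadhan, S. Robust traceability from trace amounts. In Proceedings of FOCS, 2015.
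16. Kamath, G.; Singhal, V.; Ullman, J. Private mean estimation of heavy-tailed distributions. In Proceedings of COLT, 2020.
17. Dwork, C.; Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* **2014**, *9*, 211–407.
18. Bun, M.; Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In Proceedings of TCC, 2016.
19. Dwork, C.; Nikolov, A.; Talwar, K. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete Comput. Geom.* **2015**, *53*, 650–673.
20. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
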